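# A WEIGHTED PATH-FOLLOWING METHOD FOR LINEARLY CONSTRAINED CONVEX PROGRAMMING WITH NEARLY SQUARE-ROOT DEPENDENCE ON THE SCALED LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

We study linearly constrained convex programs in $n$ variables whose objective satisfies a condition of scaled Lipschitz type with a known constant $M$, where $2\le M\le n$. Classical path-following needs $O(M\sqrt n\ln(1/\varepsilon))$ iterations on this class. We give a deterministic weighted method that starts from any strictly feasible primal-dual point, of duality gap $\Delta_0$ and centrality $\eta$, and finds an $\varepsilon$-optimal point in $O\big(\sqrt{Mn}\,\ln^2M\,\ln\frac{2\Delta_0}{\eta\varepsilon}\big)$ iterations. An iteration uses at most one evaluation of the objective with its gradient and Hessian, and $O(n^3)$ operations. For large $n$ and $\ln^2n\le M\le n$, we also prove that every deterministic method evaluating the objective at strictly feasible points needs $\Omega(\sqrt{Mn}/\ln^{3/4}n)$ evaluations in the worst case.

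*AMS 2020 Subject Classification:* 90C25, 90C51, 90C60.

*Key words:* linearly constrained convex programming, weighted path-following, scaled Lipschitz condition, volumetric barrier, lower complexity bound.

## 1. INTRODUCTION

Path-following methods solve linear and convex quadratic programs in $O(\sqrt n\ln(1/\varepsilon))$ Newton iterations. Kebbiche and Benterki [6] proposed a weighted version for a convex objective under linear constraints. It starts from any strictly feasible primal-dual point. Their bound is of order $(\sqrt n/\eta)\ln(1/\varepsilon)$, where $\eta\in(0,1]$ measures the centrality of that point. Beyond quadratic objectives, such a bound requires a smoothness hypothesis (see Remarks 2.1 and 5.1).

The usual hypotheses are the scaled Lipschitz condition of Zhu [15] and Kortanek and Zhu [7], and the compatibility condition of Nesterov and Nemirovskii [13] (see also [4]). If $M$ is the constant in the hypothesis, the best published path-following bound that we know is $O(M\sqrt n\ln(1/\varepsilon))$. Cutting plane methods [8, 14] need about $n\ln(1/\varepsilon)$ evaluations without any smoothness, so this bound gives no gain once $M\ge\sqrt n$. Using the acceleration scheme of Carmon et al. [2] inside each short step would suggest $M^{2/3}\sqrt n$. As for the starting point, a logarithmic dependence on $\eta$ is known from the target-following methods of Jansen, Roos, Terlaky and Vial [5] for linear programming.

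In this paper, we reduce $M\sqrt n$ to $\sqrt{Mn}\ln^2M$ for $2\le M\le n$, under a hypothesis implied by each of the two usual ones. The starting point remains arbitrary, and $\eta$ enters only through its logarithm. For $M=\sqrt n$, for example, the count falls from about $n$ to about $n^{3/4}$. For $\ln^2n\le M\le n$, we show that $\sqrt{Mn}$ is optimal up to logarithmic factors among deterministic methods that evaluate the objective at strictly feasible points. These results concern worst-case complexity. Our absolute constants are very large, and we report no numerical tests.

Our steps along the path are $M^{3/2}$ times longer than the classical ones, yet each costs only $O(M\ln^2M)$ iterations. The reason is that only $O(M)$ coordinates change by more than a constant factor in such a step. One potential function treats these coordinates as a cutting plane method would, and the others as an accelerated Newton method would.

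Several ingredients come from earlier work. The targets follow [5]. Proximal steps at extrapolated points are those of [2, 11]. The potential is a variant of Vaidya's volumetric barrier [14] and of the hybrid barrier in [8]. The fact that Euclidean cuts work unusually fast on an $\ell_1$-ball underlies the recent papers [1, 9], and Lemma 4.3 is a form of it suited to our problem. Letting a few weights grow is reminiscent of [10]. The lower bound adapts the resisting oracle of [12] and the local smoothing of [3].

Section 2 recalls the weighted path and states our hypothesis. Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 gives the lower bound, and Section 6 concludes.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $X=\operatorname{diag}(x)$. Products, square roots, maxima and inequalities of vectors are componentwise. Constants hidden in $O(\cdot)$ are absolute. Arithmetic is exact and includes square roots and logarithms. For $t>0$ we put
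$$\omega(t)=t-1-\ln t\ \ge\ (\sqrt t-1)^2 .$$

## 2. THE WEIGHTED CENTRAL PATH AND THE SMOOTHNESS CONDITION

The problem under study is
$$(P)\qquad \min\{f(x):\ Ax=b,\ x\ge0\},$$
where $A$ is an $m\times n$ matrix of rank $m<n$, and $f$ is convex and twice differentiable on $\mathbb R^n_{++}$. Let $\mathcal P=\{x>0:Ax=b\}$ and $f^*=\inf_{\mathcal P}f$. The strictly feasible primal-dual points form the set
$$F_{int}=\{(x,y,s):\ x\in\mathcal P,\ A^ty+s=\nabla f(x),\ s>0\}.$$
For weights $r>0$, the weighted central path consists of the points of $F_{int}$ with $xs=\mu r$, $\mu>0$. Such an $x$ minimizes $f(x)-\mu\sum r_i\ln x_i$ on $\mathcal P$.

Given $(x^0,y^0,s^0)\in F_{int}$, put
$$\Delta_0=(x^0)^ts^0,\qquad \eta=\frac{\sqrt n\,\min_i x_i^0s_i^0}{\|x^0s^0\|}.$$
The algorithm of [6] follows the weighted path through this point. At each Newton step it multiplies $\mu$ by $1-(1-\sqrt2/2)\eta/\sqrt n$.

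*Remark 2.1.* That algorithm defines the new slack as $\nabla f(x+\Delta x)-A^t(y+\Delta y)$, while its analysis uses the linearized slack $s+\Delta s$. The two agree for quadratic $f$. In general their difference has to be controlled.

Our hypothesis says that the quadratic model of $f$ is correct within a factor of two at relative distance $1/M$. Here $M\ge2$.

**Condition $(H_M)$.** For all $x\in\mathcal P$ and all $h$ with $Ah=0$ and $\|X^{-1}h\|\le1/M$,
$$\tfrac14\,h^t\nabla^2f(x)h\ \le\ f(x+h)-f(x)-\nabla f(x)^th\ \le\ h^t\nabla^2f(x)h. \tag{2.1}$$

*Remark 2.2.* The compatibility condition, for $f\in C^3$, and the scaled Lipschitz condition read respectively
$$|D^3f(x)[h,h,h]|\le\beta\,\|X^{-1}h\|\;h^t\nabla^2f(x)h, \tag{2.2}$$
$$\|X(\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h)\|\le\beta\,h^t\nabla^2f(x)h\quad\text{if }\|X^{-1}h\|\le\tfrac12. \tag{2.3}$$
Either one, assumed for $x\in\mathcal P$ and $Ah=0$, implies $(H_M)$ for $M\ge2+2\beta$. To see this, let $\phi(t)=f(x+th)$ on $[0,1]$. Under (2.2) we have $|\phi'''|\le\beta\phi''/(M-1)\le\phi''/2$, so $\phi''$ stays within a factor of two of $\phi''(0)$. Under (2.3) we have $|\phi'(t)-\phi'(0)-t\phi''(0)|\le t^2\phi''(0)/2$. In both cases integration gives (2.1).

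Condition (2.2) holds with $\beta=0$ for convex quadratic functions and with $\beta=1$ for the entropy objective tested in [6]. It holds with $\beta=p-2$ for any sum of terms $(c^tx)^p$ with $c\ge0$ and $p\ge2$.

## 3. A WEIGHTED METHOD WITH LONG CENTERING STEPS

In Sections 3 and 4 we assume $(H_M)$ with a known $M\in[2,n]$.

For a target $w>0$, put $\mu=\min_iw_i$ and $r=w/\mu\ge e$. A point $x\in\mathcal P$ belongs to the neighborhood $\mathcal C(w)$ if some $s>0$ satisfies
$$\begin{cases} f(x')\ge f(x)+s^t(x'-x)-\mu\quad\text{for all }x'\in\mathcal P,\\ xs\ge w/2,\\ \|\sqrt{xs}-\sqrt w\|^2\le M\mu .\end{cases}\tag{3.1}$$
The vector $s$ is used only in the analysis. Since $M\mu\le e^tw$, we have $x^ts\le4e^tw$, and therefore
$$f(x)-f^*\le x^ts+\mu\le5e^tw. \tag{3.2}$$

**The scaled problem.** Fix $\bar x\in\mathcal C(w)$. Let $L=\ker(A\bar X)$ and $\mathcal A=e+L$. For positive $\xi\in\mathcal A$ define
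$$\Phi(\xi)=\tilde f(\xi)+\sum_{i=1}^n\psi_i(\xi_i),\qquad \tilde f(\xi)=\frac{f(\bar X\xi)}{\mu},$$
$$\psi_i(t)=\chi(t)-r_i\ln t,\qquad \chi(t)=13M\max(2-50t,0)^3 .$$
The penalty $\chi$ keeps the coordinates from becoming too small during one centering step.

We put $E=M^{-4}\nabla^2\Phi(e)$ and give $L$ the inner product $\langle h,k\rangle=h^t(I+E)k$. Its norm satisfies $|h|\ge\|h\|$. For functions on $\mathcal A$, primes denote the gradient and Hessian with respect to this inner product. Determinants and traces are those of operators on $L$.

The parameters are
$$\rho=\frac{10^{-6}}M,\qquad \gamma=\frac{M\rho}2,\qquad \alpha=\frac1{100},\qquad K=\frac{16}{\alpha^2\gamma^2},\qquad \zeta=\frac{c_0}{M^4},$$
$$D=C_1M,\qquad J=\lceil C_2\ln M\rceil,\qquad N=\Big\lfloor\frac{8(\alpha K+4)D}{\alpha^2}\Big\rfloor+1 .$$
The absolute constants $c_0\le1/100$ and $C_1\ge1$ are fixed independently, in Theorem 4.2 and Lemma 4.1. The absolute constant $C_2$ is chosen after them, in Lemma 4.2. Note that $\gamma$ and $K$ are absolute and that $N=O(M)$. Finally, let
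$$\mathcal Q=\{z\in\mathcal A:\ z\ge e/100,\ |z-e|\le2D\}.$$

**Newton steps.** For $v\in\mathcal Q$ and $\lambda>0$, let $\Phi_\lambda(u)=\Phi(u)+\frac\lambda2|u-v|^2$. A *Newton step* replaces $u$ by $u+d/2$, where
$$\begin{bmatrix}\nabla^2\Phi(u)+\lambda(I+E)&-\bar XA^t\\ A\bar X&0\end{bmatrix}\begin{bmatrix}d\\ y\end{bmatrix}=\begin{bmatrix}-\nabla\Phi(u)-\lambda(I+E)(u-v)\\0\end{bmatrix}.$$

**Procedure Prox$(v)$**

- Set $u=v$ and $\lambda=(1+|\Phi'(v)|)/\rho$.
- Repeat $J$ times:
  - Halve $\lambda$ and make 13 Newton steps.
  - If $|u-v|>3\rho$, make $J$ more Newton steps and return $u$.
- Return $u$, marked as *final*.

**Cuts.** We maintain an auxiliary point $z$ and affine functions $\ell_1,\dots,\ell_j$. On the part of $\mathcal A$ where the coordinates and these functions are positive, define
$$\Pi(z)=\sum_i\omega(z_i)+\tfrac12(z-e)^tE(z-e),\qquad \Psi_j=K\Pi-\sum_{k\le j}\ln\ell_k,\qquad W_j=\tfrac12\ln\det\Psi_j'',$$
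$$V_j(z)=\alpha\Psi_j(z)+W_j(z)-W_0(e)-\langle W_0'(e),z-e\rangle .$$
We write $\|h\|_z^2=\langle\Psi_j''(z)h,h\rangle$, and $\|\cdot\|_z^*$ for the dual norm.

**Procedure Cut$(g)$**, for $g\in L\setminus\{0\}$

- With the current $z$, set $a_{j+1}=\alpha g/\|g\|_z^*$ and $\ell_{j+1}(\xi)=1+\langle a_{j+1},z-\xi\rangle$. Increase $j$ by one.
- While $\vartheta:=\|V_j'(z)\|_z^*>\alpha^2$, replace $z$ by $z-\frac{\alpha^2}{16\vartheta}\Psi_j''(z)^{-1}V_j'(z)$.

The next procedure combines the two in order to minimize $\Phi$.

**Procedure Center$(\bar x,w)$**

- Set $\xi=e$ and $\Gamma=13M$.
- While $\Gamma>\zeta$, perform the following *stage*:
  - Set $j=0$ and $z=e$.
  - While $j<N$, apply the first rule that fits.
    1. If some $z_i<1/100$, call Cut$(g)$, where $\langle g,h\rangle=-h_i$ for all $h\in L$.
    2. If $|z-e|>2D$, call Cut$(z-e)$.
    3. Otherwise set $v=(1-\frac1M)\xi+\frac1Mz$ and $u=\text{Prox}(v)$. If $u$ is final, replace $\xi$ by whichever of $\xi,u$ has the smaller value of $\Phi$, and return $\bar X\xi$. If it is not, set $\xi=u$ when $\Phi(u)\le\Phi(\xi)-\frac{\Gamma}{2M}$, and call Cut$(v-u)$ otherwise.
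  - Halve $\Gamma$.
- Return $\bar X\xi$.

**Algorithm**

**Begin algorithm**

*Initialization.* Take $(x^0,y^0,s^0)\in F_{int}$ and $0<\varepsilon\le\Delta_0$. Set
$$x=x^0,\qquad w=x^0s^0,\qquad \bar\mu=\Delta_0/n,\qquad \delta=\tfrac14\sqrt{M/n}.$$

- While $\mu:=\min_iw_i<\bar\mu$ do
  - $x=\text{Center}(x,w)$;
  - $w=\max\big(w,\ \min(\bar\mu,(1+\delta)\mu)\,e\big)$.
- While $5e^tw>\varepsilon$ do
  - $x=\text{Center}(x,w)$;
  - $w=(1-\delta)w$.
- Return $x$.

**End algorithm**

## 4. CONVERGENCE OF THE ALGORITHM

In the lemmas below, $\bar x\in\mathcal C(w)$ is fixed. We put $q=\bar xs/\mu$, with $s$ as in (3.1). Thus, for all positive $\xi\in\mathcal A$,
$$\tilde f(\xi)\ge\tilde f(e)+q^t(\xi-e)-1,\qquad q\ge r/2,\qquad\|\sqrt q-\sqrt r\|^2\le M. \tag{4.1}$$
Let $G=\Phi-\inf\Phi$ and $\mathcal S=\{\xi:\Phi(\xi)\le\Phi(e)\}$.

**Lemma 4.1.** *The function $\Phi$ has compact level sets and a minimizer $\xi^*$, and $G(e)\le13M$. For $C_1$ large enough, the following hold.*

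1) *$\Phi$ satisfies the inequalities (2.1) at every $u\in\mathcal A$ with $u\ge e/200$, for all $h\in L$ with $\|h\|\le6\rho$.*

2) *Every $\xi\in\mathcal S$ satisfies $\xi\ge e/50$, $\|\xi-e\|\le63M$, $|\xi-e|\le D$ and $\Pi(\xi)\le D$.*

3) *If $u\in\mathcal A$, $u\ge e/200$, $|u-e|\le3D$ and $|h|\le6\rho$, then $G(u+h)\le O(M^6)(1+G(u))$.*

*Proof.* Put $q_i'=q_i-r_i/4\ge q_i/2$ and $r_i'=3r_i/4$. Minimizing over $t$ and using $\ln\tau\le\tau-1$ gives
$$q_i(t-1)-r_i\ln t-\tfrac{r_i}4\omega(t)=q_i'(t-1)-r_i'\ln t\ge-\frac{(r_i-q_i)^2}{q_i'}\ge-12(\sqrt{r_i}-\sqrt{q_i})^2 .$$
With (4.1), this yields
$$\Phi(\xi)-\Phi(e)\ge\tfrac14\sum_i\omega(\xi_i)+\sum_i\chi(\xi_i)-13M, \tag{4.2}$$
which proves the first sentence.

1) For $\tilde f$ the claim follows from $(H_M)$, since $200\cdot6\rho\le1/M$. The function $\psi_i''$ is locally Lipschitz, and $\psi_i''\ge625$ wherever $\chi\ne0$. For almost every $t\ge1/400$ we therefore have
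$$|\psi_i'''(t)|\le(800+15600M)\,\psi_i''(t)\le16000M\,\psi_i''(t).$$
So $\psi_i''$ changes by less than a factor of two over a distance $6\rho$, and $\psi_i$ satisfies (2.1) as well.

2) On $\mathcal S$, (4.2) gives $\chi(\xi_i)\le13M$, hence $\xi_i\ge1/50$. It also gives $\|\sqrt\xi-e\|^2\le\sum\omega(\xi_i)\le52M$, hence $\|\xi-e\|\le52M+2\sqrt{52M}\le63M$.

We next show that for $u,u'\in\mathcal A$ with $u\ge e/200$ and $u'>0$,
$$(u'-u)^t\nabla^2\Phi(u)(u'-u)\le64\Big(1+\frac{\|u'-u\|}\rho\Big)^2\big(G(u)+G(u')\big). \tag{4.3}$$
Let $k=(u'-u)/(1+\|u'-u\|/\rho)$, $l=\nabla\Phi(u)^tk$ and $Q=k^t\nabla^2\Phi(u)k$. By 1) and convexity,
$$l+\tfrac Q4\le G(u+k)-G(u)\le G(u'),\qquad 0\le G(u+\tfrac k8)\le G(u)+\tfrac l8+\tfrac Q{64}.$$
Eliminating $l$ gives $Q/8\le G(u')+8G(u)$, and (4.3) follows.

Taking $u=e$ and $u'=\xi\in\mathcal S$ in (4.3) gives $(\xi-e)^tE(\xi-e)=O(M)$. This completes 2).

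3) Adding the upper bounds in 1) for $h$ and $-h$, and using $G\ge0$, we obtain
$$G(u+h)\le2G(u)+2h^t\nabla^2\Phi(u)h. \tag{4.4}$$
Since $h^t\nabla^2\Phi(e)h\le M^4|h|^2$, it follows that $G(e\pm h)=O(M^2)$. Now apply (4.3) with $u'=e+h$ and $u'=e-h$. As $h$ is half the difference of the two vectors $u'-u$, we get $h^t\nabla^2\Phi(u)h\le O(M^4)(G(u)+M^2)$. Substituting in (4.4) proves 3). □

**Lemma 4.2.** *Let $v\in\mathcal Q$ and let $C_2$ be large enough. Then Prox$(v)$ makes at most $14J$ Newton steps, all at positive points. If its output $u$ is final, then $G(u)\le\zeta$. Otherwise $u\ne v$, and*
$$\langle v-u,\,v-\xi'\rangle\ge\tfrac\rho2\,|v-u|\quad\text{for every }\xi'\in\mathcal S\text{ with }\Phi(\xi')\le\Phi(u). \tag{4.5}$$

*Proof.* Let $u_\lambda$ minimize $\Phi_\lambda$, and put $G_\lambda=\Phi_\lambda-\Phi_\lambda(u_\lambda)$. Strong convexity gives
$$G_\lambda(u)\ge\tfrac\lambda2|u-u_\lambda|^2. \tag{4.6}$$
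Part 1) of Lemma 4.1 also holds for $\Phi_\lambda$.

*One step.* Suppose that $u\ge e/200$ and $G_\lambda(u)\le17\lambda\rho^2$. Put $\nu^2=\langle\Phi_\lambda''(u)d,d\rangle\ge\lambda|d|^2$. If $|d|>12\rho$, a move by $td$ with $t=6\rho/|d|$ would decrease $\Phi_\lambda$ by at least $t\nu^2/2>36\lambda\rho^2$, which is impossible. So $|d/2|\le6\rho$, and the Newton step decreases $\Phi_\lambda$ by at least $\nu^2/4$. By (4.6) we have $|u-u_\lambda|\le6\rho$, so the lower bound in (2.1) gives $G_\lambda(u)\le\nu^2$. Hence the step multiplies $G_\lambda(u)$ by at most $3/4$.

*One pass.* We claim that each pass of the loop begins with
$$|u-v|\le3\rho,\qquad G_\lambda(u)\le\lambda\rho^2/2. \tag{4.7}$$
At the start this holds because $G_\lambda(v)\le|\Phi'(v)|^2/(2\lambda)$. Assume (4.7). Then $|u_\lambda-v|\le4\rho$. Since $\Phi'(u_\lambda)=\lambda(v-u_\lambda)$, every positive $\xi\in\mathcal A$ satisfies
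$$\Phi_{\lambda/2}(\xi)\ge\Phi(u_\lambda)+\lambda\langle v-u_\lambda,\xi-u_\lambda\rangle+\tfrac\lambda4|\xi-v|^2\ge\Phi(u_\lambda).$$
Therefore
$$G_{\lambda/2}(u)\le G_\lambda(u)+\tfrac\lambda2|u_\lambda-v|^2\le17\,\tfrac\lambda2\,\rho^2 .$$
By (4.6), all iterates for the parameter $\lambda/2$ stay within $6\rho$ of $u_{\lambda/2}$, hence within $15\rho$ of $v$. In particular they are at least $e/200$. Since $17(3/4)^{13}<1/2$, the 13 steps restore the second inequality of (4.7). The first holds unless the loop is left. This proves the claim.

*Output not final.* When the loop is left, $|u_\lambda-v|>2\rho$. Put $\theta=(3/4)^{J/2}$. After the extra steps,
$$G_\lambda(u)\le\lambda\theta^2\rho^2/2,\qquad |u-u_\lambda|\le\theta\rho,\qquad |u-v|\ge\rho .$$
For $\xi'$ as in (4.5), inequality (4.6) gives
$$|\xi'-u|^2-2\theta\rho|\xi'-u|\le|\xi'-u_\lambda|^2\le\theta^2\rho^2+|\xi'-v|^2-|u-v|^2 .$$
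Expanding $|\xi'-u|^2$ around $v$ and using $|\xi'-u|\le4D$, we obtain
$$2|v-u|^2-2\langle v-u,v-\xi'\rangle\le9\theta\rho D\le\rho^2$$
for $C_2$ large enough. As $|v-u|\ge\rho$, this implies (4.5).

*Final output.* Here (4.7) holds with $\lambda=2^{-J}(1+|\Phi'(v)|)/\rho$, so
$$G(u)\le G_\lambda(u)+\tfrac\lambda2|\xi^*-v|^2\le5\lambda D^2 .$$
By convexity and part 3) of Lemma 4.1,
$$\rho|\Phi'(v)|\le\max_{|h|\le\rho}G(v+h)\le O(M^6)(1+G(u)).$$
Thus $G(u)\le2^{-J}O(M^{10})(1+G(u))$. For $C_2$ large enough, this gives $G(u)\le\zeta$. □

We say that a call Cut$(g)$, made at the point $z$, is *deep* if $\langle g,z-\xi^*\rangle\ge\gamma|g|$.

**Lemma 4.3.** *Start from $j=0$ and $z=e$. Every call of Cut updates $z$ at most $640/\alpha$ times and keeps it in the domain of $V_j$. The first $N$ calls cannot all be deep.*

*Proof.* Let $\ell$ range over the coordinate functions and $\ell_1,\dots,\ell_j$. The operator $\Psi_j''$ is the sum of a constant positive semidefinite operator and the rank-one terms $c_\ell\,\ell'\otimes\ell'/\ell^2$, where $c_\ell\in\{K,1\}$.

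By the Cauchy–Binet formula, $\det\Psi_j''$ is a polynomial in the quantities $\ell^{-2}$, with nonnegative coefficients and degree at most one in each. It is thus a sum of log-convex functions, and $W_j$ is convex.

For $h\in L$ put $t_\ell=\langle\ell',h\rangle/\ell(z)$, so that $\sum t_\ell^2\le\|h\|_z^2$. Write $H=\Psi_j''(z)$, and let $\dot H,\ddot H$ be its derivatives along $h$. Each rank-one term is at most $H$, so
$$\langle W_j''h,h\rangle\le\tfrac12\operatorname{tr}(H^{-1}\ddot H)\le3\sum_\ell t_\ell^2,\qquad \pm\dot H\preceq2\|h\|_zH. \tag{4.8}$$
Hence $\alpha\Psi_j''\preceq V_j''\preceq4\Psi_j''$. If $\|h\|_z\le1/2$, each $\ell$ changes by a factor in $[1/2,3/2]$ between $z$ and $z+h$. Therefore
$$\tfrac\alpha5\|h\|_z^2\le V_j(z+h)-V_j(z)-\langle V_j'(z),h\rangle\le8\|h\|_z^2. \tag{4.9}$$

Consider the $j$th call, made at $z$. Before it, $\|V_{j-1}'(z)\|_z^*\le\alpha^2$; for $j=1$ this holds because $V_0'(e)=0$. We have
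$$V_j-V_{j-1}=-\alpha\ln\ell_j+\tfrac12\ln\Big(1+\frac{\langle a_j,(\Psi_{j-1}'')^{-1}a_j\rangle}{\ell_j^2}\Big).$$
At $z$ this difference equals $\frac12\ln(1+\alpha^2)$. By (4.8), the gradients of its two terms have dual norms at most $\alpha^2$ and $2\alpha^2$. Adding the cut can only decrease dual norms, so $\|V_j'(z)\|_z^*\le4\alpha^2$.

By (4.9), $V_j(z+h)\ge V_j(z)$ whenever $\|h\|_z=1/2$. By convexity, the minimum of $V_j$ is attained in this ball, and (4.9) gives
$$\min V_j\ge V_j(z)-20\alpha^3. \tag{4.10}$$
Again by (4.9), each update of $z$ decreases $V_j$ by at least $\alpha^4/32$. This proves the first assertion. Moreover,
$$\min V_j\ge\min V_{j-1}+\tfrac12\ln(1+\alpha^2)-20\alpha^3\ge\min V_{j-1}+\alpha^2/4 .$$
Since $\min V_0=0$, we obtain $\min V_N\ge N\alpha^2/4$.

Suppose now that all $N$ calls are deep. Then $\ell_j(\xi^*)\ge1+\gamma|a_j|$ for all $j$. So $\xi^*$ lies in the domain of $V_N$, and
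$$\Psi_N(\xi^*)\le KD,\qquad \Psi_N''(\xi^*)=\Psi_0''(\xi^*)+B,\qquad B\succeq0,\quad\operatorname{tr}B\le N/\gamma^2 .$$
Form $\tilde H$ from $\Psi_0''(\xi^*)$ by replacing each $(\xi_i^*)^{-2}$ with $\max((\xi_i^*)^{-2},1/4)$. Then $\tilde H$ is at least $K/4$ times the identity of $L$. By the polynomial form of the determinant,
$$\det\tilde H\le\det\Psi_0''(\xi^*)\prod_i\max(1,\xi_i^*/2)^2 .$$
We have $\ln\max(1,t/2)\le\omega(t)$ and $\ln\det(\tilde H+B)\le\ln\det\tilde H+\operatorname{tr}(\tilde H^{-1}B)$. It follows that
$$W_N(\xi^*)\le W_0(\xi^*)+D+\frac{2N}{K\gamma^2}.$$
By (4.8), the function $3\sum\omega(z_i)-W_0(z)$ is convex. Hence
$$W_0(\xi^*)-W_0(e)-\langle W_0'(e),\xi^*-e\rangle\le3\sum_i\omega(\xi^*_i)\le3D.$$
Altogether,
$$N\alpha^2/4\le V_N(\xi^*)\le(\alpha K+4)D+N\alpha^2/8,$$
which contradicts the choice of $N$. □

An *iteration* will mean either a Newton step or a call of Cut. A call of Cut consists of $O(1)$ inversions and products of matrices of size $O(n+N)=O(n)$, and it does not evaluate $f$. Each call of Prox also evaluates $f$ at its output, and each call of Center evaluates $f$ at $\bar x$; we count these evaluations as iterations too. An iteration thus needs $O(n^3)$ operations and at most one evaluation of $(f,\nabla f,\nabla^2f)$, at a point of $\mathcal P$.

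**Lemma 4.4.** *Center$(\bar x,w)$ ends after $O(M\ln^2M)$ iterations. It returns $\bar X\xi$ with $\xi\in\mathcal S$ and $G(\xi)\le\zeta$.*

*Proof.* The value $\Phi(\xi)$ never increases, so $\xi\in\mathcal S\subset\mathcal Q$. In rule 3 we have $z\in\mathcal Q$, hence $v\in\mathcal Q$. If a final point occurs, the accuracy follows from Lemma 4.2.

Consider a stage that begins with $G(\xi)\le\Gamma$, as the first one does. It replaces $\xi$ at most $2M$ times, so it takes $O((M+N)J)=O(M\ln M)$ iterations. Suppose that it runs to completion and ends with $G(\xi)>\Gamma/2$. We show that all its cuts are deep.

For rule 1, we have $|g|\le1$ and $\langle g,z-\xi^*\rangle=\xi_i^*-z_i\ge1/100$. For rule 2, we have $\langle g,z-\xi^*\rangle\ge|g|(|g|-D)\ge D|g|$. For a cut made by rule 3, the point $\xi'=(1-\frac1M)\xi+\frac1M\xi^*$ lies in $\mathcal S$ and satisfies
$$\Phi(\xi')\le\Phi(\xi)-\frac{G(\xi)}M<\Phi(\xi)-\frac\Gamma{2M}<\Phi(u).$$
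Since $v-\xi'=(z-\xi^*)/M$, inequality (4.5) says that this cut is deep too.

This contradicts Lemma 4.3. So the stage ends with $G(\xi)\le\Gamma/2$, and there are $O(\ln M)$ stages. □

We can now state the convergence results.

**Theorem 4.1.** *Let $\bar x\in\mathcal C(w)$ and $\mu=\min_iw_i$. Suppose that $\hat w$ satisfies*
$$\tfrac34w\le\hat w\le\tfrac54w,\qquad\|\sqrt{\hat w}-\sqrt w\|\le\tfrac12\sqrt{M\mu}. \tag{4.11}$$
*Then $\hat x=\text{Center}(\bar x,w)$ belongs to $\mathcal C(\hat w)$.*

*Proof.* Write $\hat x=\bar X\hat\xi$. Put $p_i=-\chi'(\xi_i^*)\ge0$ and $\tilde s_i=r_i/\xi_i^*+p_i$. By optimality, $(\nabla\tilde f(\xi^*)-\tilde s)^th=0$ for all $h\in L$. Hence, for all positive $\xi\in\mathcal A$,
$$\tilde f(\xi)\ge\tilde f(\xi^*)+\tilde s^t(\xi-\xi^*). \tag{4.12}$$
Adding (4.12) at $e$ to (4.1) at $\xi^*$ gives $(\xi^*-e)^t(\tilde s-q)\ge-1$. Since $(t-1)(r_i/t-q_i)\le(\sqrt{r_i}-\sqrt{q_i})^2$, we get
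$$\sum_ip_i(1-\xi_i^*)\le1+M.$$
Now $p_i=0$ unless $\xi_i^*<1/25$, so $\sum\xi_i^*p_i\le(1+M)/24\le M/16$. The vector $q^*=\xi^*\tilde s=r+\xi^*p$ therefore satisfies
$$r\le q^*\le Mr,\qquad\|\sqrt{q^*}-\sqrt r\|\le\sqrt M/4 .$$

By Lemma 4.4 and the convexity of $\chi$,
$$\big[\tilde f(\hat\xi)-\tilde f(\xi^*)-\tilde s^t(\hat\xi-\xi^*)\big]+\sum_ir_i\,\omega(\hat\xi_i/\xi_i^*)\le G(\hat\xi)\le\frac1{100}, \tag{4.13}$$
and both terms on the left are nonnegative. Put $\hat q=\hat\xi\tilde s$. From $\omega(t)\ge(\sqrt t-1)^2$ we obtain $\hat q\ge0.81\,r$ and $\|\sqrt{\hat q}-\sqrt{q^*}\|\le\sqrt M/10$.

Take $\hat s=\mu\bar X^{-1}\tilde s$ and $\hat\mu=\min_i\hat w_i\ge3\mu/4$. By (4.12) and (4.13), the first condition in (3.1) holds with error $\mu/100\le\hat\mu$. The other two hold because
$$\hat x\hat s\ge0.81\,w\ge\hat w/2,\qquad \|\sqrt{\hat x\hat s}-\sqrt{\hat w}\|\le0.85\sqrt{M\mu}\le\sqrt{M\hat\mu}.\qquad\square$$

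**Theorem 4.2.** *Let $f$ satisfy $(H_M)$ with a known $M\in[2,n]$. Let $(x^0,y^0,s^0)\in F_{int}$ and $0<\varepsilon\le\Delta_0$.*

1) *The algorithm returns $x\in\mathcal P$ with $f(x)-f^*\le\varepsilon$ after*
$$O\Big(\sqrt{Mn}\,\ln^2M\,\ln\frac{2\Delta_0}{\eta\,\varepsilon}\Big)$$
*iterations.*

2) *If $f$ also satisfies (2.3) with $\beta\le M$, one more call of Center and one more Newton system give a point $(x,y,s)\in F_{int}$ with $x^ts\le3\varepsilon$.*

*Proof.* 1) By convexity, $x^0\in\mathcal C(x^0s^0)$. We check (4.11), noting that $\delta\le1/4$.

In the first loop, a coordinate of $w$ that changes stays in $[\mu,(1+\delta)\mu]$. So $\|\sqrt{\hat w}-\sqrt w\|\le\delta\sqrt{n\mu}/2$. This loop ends with $w=\max(x^0s^0,\bar\mu e)$, for which $\min_iw_i=\bar\mu$ and $e^tw\le2n\bar\mu$. Hence $e^tw\le2n\mu$ throughout the second loop, and there $\|\sqrt{\hat w}-\sqrt w\|\le\delta\sqrt{2n\mu}$.

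Thus (4.11) always holds. By Theorem 4.1, $x\in\mathcal C(w)$ after every pass, and (3.2) gives the accuracy.

Since $\bar\mu\le\|x^0s^0\|/\sqrt n$, we have $\bar\mu/\min_ix_i^0s_i^0\le1/\eta$. The two loops therefore make at most $\lceil2\delta^{-1}\ln(1/\eta)\rceil$ and $\lceil\delta^{-1}\ln(10\Delta_0/\varepsilon)\rceil$ passes. By Lemma 4.4, each pass costs $O(M\ln^2M)$ iterations.

2) Call Center with the final $x$ and $w$, and let $\xi\in\mathcal S$ be the scaled result. Let $d\in L$ be the Newton direction of $\Phi$ at $\xi$, and put $\nu^2=d^t\nabla^2\Phi(\xi)d$. Then $\sum(d_i/\xi_i)^2\le\nu^2$ and $\|d\|\le64M\nu$. A move by $td$ with $t=\min(1/2,\rho/\|d\|)$ shows that
$$\zeta\ge G(\xi)\ge\min\Big(\frac{\nu^2}4,\ \frac{\rho\nu}{128M}\Big).$$
Hence $\nu=O(\sqrt{c_0})M^{-2}$. Put $\xi^+=\xi+d$ and
$$s^+_i=-\psi_i'(\xi_i)-\psi_i''(\xi_i)d_i+\big[\nabla\tilde f(\xi^+)-\nabla\tilde f(\xi)-\nabla^2\tilde f(\xi)d\big]_i .$$
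The Newton equations say that $\nabla\tilde f(\xi^+)-s^+$ lies in the range of $\bar XA^t$.

We have $|\psi_i''d_i|\le\sqrt{\psi_i''}\,\nu=O(\sqrt{Mr_i})\,\nu/\xi_i$. By (2.3), the bracket is at most $M\nu^2/\xi_i$ in absolute value. For $c_0$ small enough we thus get
$$|s_i^++\psi_i'(\xi_i)|\le\frac{r_i}{2\xi_i},\qquad |d_i|\le\frac{\xi_i}2 .$$
So $\xi^+>0$ and $s^+>0$. Undoing the scaling gives a point of $F_{int}$ with gap $\mu(\xi^+)^ts^+$.

If $\xi_i\ge1/25$, then $\xi_i^+s_i^+\le3r_i$. Otherwise $\xi_i^+\le1/2$. Thus $(\xi^+)^ts^+\le3e^tr+\frac12e^ts^+$. As in Theorem 4.1, we have $(\xi^+-e)^t(s^+-q)\ge-1$, so $e^ts^+\le(\xi^+)^ts^++e^tq+1$. Combining these inequalities with (3.2) gives
$$\mu(\xi^+)^ts^+\le\mu(6e^tr+e^tq+1)\le11e^tw\le3\varepsilon.\qquad\square$$

## 5. A WORST-CASE EXAMPLE

We take the single constraint $e^tx=n$. We consider deterministic methods that receive $M$ and a starting point in $F_{int}$, and that otherwise learn about $f$ only through its values and derivatives at points of $\mathcal P$. Their computations are not restricted. Symbols introduced in this section are independent of those in Sections 3 and 4.

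**Theorem 5.1.** *Let $n$ be sufficiently large and $\ln^2n\le M\le n$. For every such method there are a convex $f\in C^3(\mathbb R^n_{++})$ and a starting point with the following properties.*

1) *$f$ satisfies (2.2) with $2+2\beta\le M$, and hence $(H_M)$.*

2) *$\eta\ge1/2$ and $\Delta_0\le12n$.*

3) *The method needs $\Omega(\sqrt{Mn}/\ln^{3/4}n)$ evaluations to produce $x\in\mathcal P$ with $f(x)-f^*\le1$.*

*Proof.* With a large absolute constant $C_3$, put
$$p=\lceil\ln n\rceil,\qquad a=1-\frac1p,\qquad\sigma=\frac{C_3\,p^{3/2}}M,\qquad N=\Big\lfloor\frac{\sqrt{n/\sigma}}{100}\Big\rfloor .$$
For large $n$ we have $1/n\le\sigma\le1$ and $N\le n/100$. Let $T_i,T_i'$ be independent random variables with density $\varphi(t)=c_p(1-t^2)^{2p}$ on $[-1,1]$, where $c_p=O(p)$. For a list $\pi=(\pi_1,\dots,\pi_k)$ of distinct indices, define
$$\Lambda(u)=\mathbb E\min_{j\le k}\big(u_{\pi_j}+8j\sigma+\sigma T'_{\pi_j}\big)+\frac{e^tu}n,$$
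$$f_\pi(x)=-\mathbb E\,\Lambda(U),\qquad U_i=\big(x_i\exp(\sigma T_i)\big)^a .$$

The function $\Lambda$ is concave and of class $C^3$, and its partial derivatives lie in $[1/n,2]$. So $f=f_\pi$ is convex and $C^3$. The entries of $\nabla^2\Lambda$ are $O(p/\sigma)$, so its norm is at most $n^3$. Its off-diagonal entries are nonnegative, because raising one term of a minimum makes each other term more likely to attain it.

*Smoothness.* Let $Z(\tau)=\mathbb E\,Z_0(\tau+\sigma T)$, where $Z_0$ is continuous. Suppose that on the cube $\tau+\sigma[-1,1]^n$ the function $Z_0$ is positive and $\max Z_0/\min Z_0\le n^{O(1)}$. We claim that
$$|\nabla Z(\tau)^tl|\le B\,\|l\|\,Z(\tau)\quad\text{for all }l,\qquad B=O(p^{3/2}/\sigma). \tag{5.1}$$
Indeed, $\nabla Z^tl=-\sigma^{-1}\mathbb E[Z_0\sum l_iY_i]$ with $Y_i=(\varphi'/\varphi)(T_i)$. The $Y_i$ are independent and symmetric, and $\|Y_i\|_{L^p}\le4p(2c_p)^{1/p}=O(p)$. The inequalities of Khintchine and Minkowski give
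$$\Big\|\sum_il_iY_i\Big\|_{L^p}\le\sqrt p\,\|l\|\,\|Y_1\|_{L^p}.$$
Also $\|Z_0\|_{L^{p/(p-1)}}\le(\max Z_0)^{1/p}Z^{1-1/p}=O(Z)$. Hölder's inequality now gives (5.1).

Let $x\in\mathcal P$ and $\tau_i=\ln x_i$. Put $P_i=-x_i\partial_if(x)=a\,\mathbb E[U_i\partial_i\Lambda(U)]$. Then
$$H:=X\nabla^2f(x)X=-a^2\,\mathbb E\big[\operatorname{diag}(U)\nabla^2\Lambda(U)\operatorname{diag}(U)\big]+\tfrac1p\operatorname{diag}(P).$$
On the cube, each $U_i$ is at most $3n$ and varies by a bounded factor. The integrand of $P_i$ is within a factor $n^{O(1)}$ of $U_i$. For fixed $l\ne0$, the integrand of $l^tHl$ is within a factor $n^{O(1)}$ of $\sum U_il_i^2$. So (5.1) applies to both $P_i$ and $l^tHl$.

In particular, $H_{ii}=P_i-\partial P_i/\partial\tau_i\le(1+B)P_i$. The matrix $H$ is positive semidefinite and has nonpositive off-diagonal entries. With $\bar l_i=|l_i|$, this gives $l^tHl\le l^tHl+\bar l^tH\bar l\le2\sum H_{ii}l_i^2$. Hence
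$$\tfrac1p\operatorname{diag}(P)\preceq H\preceq2(1+B)\operatorname{diag}(P). \tag{5.2}$$
For $l=X^{-1}h$, differentiating $h^t\nabla^2f(x)h=l^tHl$ along $h$ gives
$$D^3f(x)[h,h,h]=\sum_il_i\,l^t\frac{\partial H}{\partial\tau_i}\,l-2\,l^tH\,l^2,$$
where $l^2$ is the componentwise square. By (5.1), (5.2) and the Cauchy–Schwarz inequality, (2.2) holds with
$$\beta=B+2\sqrt{2p(1+B)}=O(p^{3/2}/\sigma)=O(M/C_3).$$
For $C_3$ large enough, this proves 1) for every list $\pi$.

*Choice of the list.* We count the starting point as the first query, $x^1=e$, and the output as the last query. Suppose that there are at most $N$ queries. Repeating the last one, we may assume that there are exactly $N$.

At the query $x^k$, let $\pi_k$ be an index of a smallest coordinate of $x^k$ among the indices not yet used. Answer with $f_{(\pi_1,\dots,\pi_k)}$. At least $n/2$ indices are unused, so $x^k_{\pi_k}\le2$.

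Let $f=f_{(\pi_1,\dots,\pi_N)}$. For $j>k$ we have $x^k_{\pi_j}\ge x^k_{\pi_k}$. At $x^k$, and for all values of $T$ and $T'$, the $j$th term of the minimum therefore exceeds the $k$th by at least
$$8\sigma-2\sigma-4\sinh\sigma>\sigma .$$
So $f=f_{(\pi_1,\dots,\pi_k)}$ near $x^k$, and all the answers are correct for $f$.

For the starting point, take $x^0=e$, $y^0=-12$ and $s^0=\nabla f(e)+12e$. This depends only on the first answer. Since $0<P_i<6$ at $e$, we have $6e\le s^0\le12e$, which proves 2).

*The error.* Bounding the minimum by its $k$th term gives
$$-f(x^k)\le8N\sigma+10\le0.08\sqrt{n\sigma}+10 .$$
Now consider the point with coordinates $n/N$ on $\pi_1,\dots,\pi_N$ and zero elsewhere. It is a limit of points of $\mathcal P$, and $f$ extends continuously to it. Since $n^{1/p}\le\exp(1)$, each $U_{\pi_j}$ is at least $n/(8N)$ there. Thus
$$-f^*\ge\frac n{8N}\ge12.5\sqrt{n\sigma}.$$
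As $n\sigma\ge1$, we conclude that $f(x^k)-f^*>1$ for all $k\le N$. Finally, $N=\Omega(\sqrt{Mn}/\ln^{3/4}n)$, which proves 3). □

*Remark 5.1.* On these instances, Theorem 4.2 gives $O(\sqrt{Mn}\ln^3n)$ iterations, so the two bounds agree up to powers of $\ln n$. The case $M=n$ requires $\Omega(n/\ln^{3/4}n)$ evaluations. Therefore the bound of [6], which would be $O(\sqrt n\ln n)$ here, cannot hold for all convex $C^3$ functions on the positive orthant.

## 6. CONCLUSION

We have given a weighted path-following method for objectives satisfying $(H_M)$ with $2\le M\le n$. From any strictly feasible primal-dual point, its iteration count grows like $\sqrt{Mn}$ up to logarithmic factors, where the classical count grows like $M\sqrt n$. For $\ln^2n\le M\le n$, this order is optimal among deterministic methods that evaluate the objective at strictly feasible points. It connects the order $\sqrt n$ of quadratic programming with the order $n$ of general convex programming.

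The following questions remain open.

– Can the factor $\ln^2M$ be removed, and can the method adapt to an unknown $M$?

– Does the lower bound hold for randomized methods, and with an additional factor $\ln(1/\varepsilon)$?

– Is there a version of the centering step with constants small enough for practical use?
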